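\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Sunk Costs in Stochastic Differential Games with Impulse Controls and BSDE Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite-horizon zero-sum impulse games in which the payoff solves a BSDE and the intervention fees are added to its terminal condition, as proposed by L.~Zhang. We ask how much a player must remember about the fees already incurred. For a continuous, deterministic, globally Lipschitz generator $f$ with $f(\cdot,\cdot,0,0)$ bounded, we identify a closed subgroup of $\R$ such that, in every game, optimal controls depend on the balance of past fees only modulo this group. It is determined by a periodicity of $f$ in $y$, up to a linear term. Conversely, for any two compact sets of balances that are disjoint modulo the group, some game with generator $f$ requires immediate intervention on one set and permanent inaction on the other. We also show that, if a given fee is not a period of $f$ in $y$, then the dynamic programming principle and the HJBI equation stated for this model fail in some game with that fee. The games we construct have constant fees, degenerate noise, one active player, and finitely many auxiliary state variables that do not enter $f$.
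\end{abstract}

\section{Introduction}

The viscosity theory of zero-sum stochastic differential games goes back to Fleming and Souganidis \cite{FS}. Using Peng's backward semigroups \cite{Peng}, Buckdahn and Li \cite{BuLi} extended it to payoffs defined by the backward stochastic differential equations (BSDEs) of Pardoux and Peng \cite{PP}. Such payoffs include the recursive utilities of Duffie and Epstein \cite{DE} and of El Karoui, Peng and Quenez \cite{EPQ}.

In impulse control, every intervention carries a fee; see Bensoussan and Lions \cite{BL}. Cosso \cite{Co} and El Asri and Mazid \cite{AM} studied games in which both players use impulses. If the maximizer (player I) uses $u=(\tau_i,u_i)_{i\ge1}$ and the minimizer (player II) uses $v=(\rho_l,v_l)_{l\ge1}$, the state is
\begin{align}
\bX_s={}&\bx+\int_t^s b(r,\bX_r)\,\dd r+\int_t^s\sigma(r,\bX_r)\,\dd W_r\notag\\
&+\sum_{\rho_l\le s}v_l+\sum_{\tau_i\le s}u_i\prod_{l}\one_{\{\tau_i\ne\rho_l\}},\label{sde}
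\end{align}
and the net fee owed to player I at time $s$ is
\begin{equation}
\Theta_s=\sum_{\rho_l\le s}\chi(\rho_l,v_l)-\sum_{\tau_i\le s}c(\tau_i,u_i)\prod_{l}\one_{\{\tau_i\ne\rho_l\}}.
\end{equation}
Their payoff is a linear expectation. Zhang \cite{Z} replaced it by $Y_t$, where
\begin{equation}\label{bsde}
Y_s=\Phi(\bX_T)+a+\Theta_T+\int_s^Tf(r,X_r,Y_r,Z_r)\,\dd r-\int_s^TZ_r\,\dd W_r
\end{equation}
with $a=0$. Here $X$ is the part of the state on which $f$ depends.

In (\ref{bsde}) all fees sit in the terminal condition, that is, they are settled at maturity. The other natural convention charges $Y_s$ only with the fees incurred from time $s$ on. Perninge \cite{Pe1} uses that convention for games of impulse versus continuous control, and fees also enter additively in his work on double-obstacle problems \cite{Pe2,Pe3}. Under (\ref{bsde}), by contrast, the generator sees the fees incurred before $s$. The game that remains at time $s$ is again of the form (\ref{bsde}), with $a$ increased by $\Theta_{s-}$. We call $a$ the \emph{balance}.

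The balance is absent from the dynamic programming principle and the Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation of \cite{Z}, and the omission matters. In dimension one, take $b=\sigma=0$, $f=\arctan y$, nonnegative impulses, $\chi=1$, $c=2$, and $\Phi(x)=2\min\{1,(1-x)^+\}$. Player I can only lose by acting. The value is $V(t,x)=\phi_t(\min\{\Phi(x),1\})$, where $\phi_t(y)$ solves $\dot\phi=-\arctan\phi$ with $\phi_T=y$. Hence
\[
V(t,0)=\phi_t(1)>1=V(t,1)+\chi\qquad(t<T),
\]
and the upper obstacle of the HJBI equation is violated.

This raises the question we answer here. \emph{For a given generator, how much of the balance must a player remember, and in what ways can optimal decisions depend on it?}

The closest results concern a single evaluation of a payoff. Briand et al.\ \cite{BCHMP} and Jiang \cite{J} proved that a $g$-expectation commutes with the addition of all constants exactly when $g$ does not depend on $y$. They allow random generators and assume $g(t,y,0)=0$. El Karoui and Ravanelli \cite{ER} studied the corresponding inequality. For expected utility, Pfanzagl \cite{Pf} found the utilities whose rankings do not depend on wealth, and Bell \cite{Be} those whose rankings switch at most once. Adding the accumulated cost to the state is a standard device in risk-sensitive control; see B\"auerle and Rieder \cite{BR}. To our knowledge, neither the minimal such state nor the possible dependence on it has been determined for BSDE payoffs.

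For continuous, deterministic, globally Lipschitz generators (assumption (A2) below), our contributions are as follows.

\begin{itemize}
\item We find all amounts $p$ whose addition to the balance preserves indifference at time $t$. They form a closed group $\Gamma_t$, which can be read off from $f$ (Theorem \ref{group}). In every game only the balance modulo $\Gamma_t$ matters, so the required memory is a point, a circle or a line. It is a point exactly when $f$ is affine in $y$.

\item We show that there is no other general restriction. Rescaled differences of two payoffs, as functions of the balance, are dense in the continuous $\Gamma_t$-periodic functions (Theorem \ref{dense}). Every pattern of intervention and inaction on compact sets of balances that is compatible with $\Gamma_t$ is then optimal in some game (Theorem \ref{regions}). This is our main result.

\item If a constant fee $\chi$ is not a period of $f$ in $y$, then the dynamic programming principle and the HJBI equation of \cite{Z} fail in some game (Theorems \ref{dppfail} and \ref{hjbifail}). This covers every generator satisfying the strict monotonicity assumed there for uniqueness. If $\chi\notin\Gamma_t$, no dynamic programming principle for the values at balance zero can hold in all games (Theorem \ref{nodpp}).
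\end{itemize}

The games constructed for the last two items have degenerate noise and auxiliary state variables that do not enter $f$. Player I never gains by acting in them, so the conclusions already apply to impulse control with one player.

Section \ref{s2} contains the assumptions and the facts on BSDEs that we use. Section \ref{s3} determines $\Gamma_t$ and treats dynamic programming. Section \ref{s4} treats the HJBI equation and proves the main result. Section \ref{s5} concludes, and an approximation lemma is proved in Appendix \ref{app}.

\section{Preliminaries and Notations}\label{s2}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, with augmented filtration $(\F_s)$. Let $(\F^t_s)_{s\ge t}$ be the augmented filtration of its increments after $t$. Relations between random variables hold almost surely, and their infima and suprema are essential ones. A dot denotes a time derivative, and $C$ is a constant that may change from line to line.

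The state is $\bx\in\R^N$ with $N\ge n$, and $x$ denotes its first $n$ coordinates. Our assumptions follow \cite{Z}.

\begin{description}
\item[(A1)] The functions $b:[0,T]\times\R^N\to\R^N$ and $\sigma:[0,T]\times\R^N\to\R^{N\times d}$ are bounded, continuous, and Lipschitz in $\bx$ uniformly in time.

\item[(A2)] The generator $f:[0,T]\times\R^n\times\R\times\R^d\to\R$ is continuous and Lipschitz in $(x,y,z)$ with a constant $L$, and $f(\cdot,\cdot,0,0)$ is bounded. The function $\Phi:\R^N\to\R$ is bounded and Lipschitz.

\item[(A3)] The impulses of players I and II lie in convex cones $K_1\subset K_2\subset\R^N$. The fees $c$ and $\chi$ are measurable, bounded below by a positive constant, and nonincreasing and uniformly $1/2$-H\"older in time. For some positive function $h$,
\begin{align*}
c(t,e_1+e_2+e_3)&\le c(t,e_1)-\chi(t,e_2)+c(t,e_3)-h(t),&&e_i\in K_1,\\
\chi(t,e_1+e_2)&\le\chi(t,e_1)+\chi(t,e_2)-h(t),&&e_i\in K_2.
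\end{align*}
\end{description}

The horizon $T$ and a generator $f$ satisfying (A2) are fixed throughout.

\begin{definition}
A \emph{game with generator $f$} is a choice of $N\ge n$ and of $b,\sigma,\Phi,K_1,K_2,c,\chi$ satisfying \emph{(A1)--(A3)}.
\end{definition}

\begin{definition}
An \emph{admissible control} of player I on $[t,T]$ consists of nondecreasing stopping times $\tau_i$ with values in $[t,T]\cup\{\infty\}$ and of $\F_{\tau_i}$-measurable impulses $u_i\in K_1$. We require that only finitely many $\tau_i$ be finite and that the sum of the corresponding fees be square integrable. Controls of player II are defined in the same way. The control without impulses is denoted by $\emptyset$.
\end{definition}

In \cite{Z} the mean number of impulses is required to be finite. As in \cite{Pe1}, we impose square integrability so that (\ref{bsde}) is well posed. Put $J(t,\bx,a;u,v)=Y_t$ and
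\begin{align*}
V^-(t,\bx,a)&=\inf_\beta\sup_uJ(t,\bx,a;u,\beta(u)),\\
V^+(t,\bx,a)&=\sup_\alpha\inf_vJ(t,\bx,a;\alpha(v),v),
\end{align*}
where $\alpha$ and $\beta$ range over nonanticipative strategies. We use only two facts about strategies: constant maps are strategies, and the classes of strategies do not depend on $a$. The value functions of \cite{Z} are $V^\pm(t,\bx,0)$. The game has a value if $V^-=V^+$. A control $v$ of player II is \emph{optimal} at $(t,\bx,a)$ if $\sup_uJ(t,\bx,a;u,v)=V^-(t,\bx,a)$.

Let $X$ be a progressively measurable $\R^n$-valued process and $\xi\in L^2(\F_s)$. The backward semigroup $G^X_{t,s}[\xi]$ is the time-$t$ value of the BSDE with generator $f(r,X_r,\cdot,\cdot)$ and terminal value $\xi$ at time $s$. We write $G^x$ if $X$ is the constant $x$.

\begin{lemma}\label{std}
Let $r\le t\le s\le T$ and $\xi,\xi'\in L^2(\F_s)$.
\begin{enumerate}
\item[(a)] $G^X_{r,s}=G^X_{r,t}\circ G^X_{t,s}$. If $(X,\xi)=(X',\xi')$ on $A\in\F_t$, then $G^X_{t,s}[\xi]=G^{X'}_{t,s}[\xi']$ on $A$.
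\item[(b)] If $\xi\ge\xi'$, then $G^X_{t,s}[\xi]\ge G^X_{t,s}[\xi']$, with almost sure equality only if $\xi=\xi'$.
\item[(c)] If $0\le\gamma\in L^2(\F_t)$, then
\[
e^{-L(s-t)}\gamma\le G^X_{t,s}[\xi+\gamma]-G^X_{t,s}[\xi]\le e^{L(s-t)}\gamma.
\]
\item[(d)] $|G^X_{t,s}[\xi]-G^{X'}_{t,s}[\xi']|^2\le C\,\E\big[|\xi-\xi'|^2+\int_t^s|X_r-X'_r|^2\dd r\,\big|\,\F_t\big]$.
\item[(e)] $|\E\,G^X_{t,s}[\xi]-\E\,\xi|\le C(s-t)^{1/2}(1+\|\xi\|_{L^2})$.
\item[(f)] $G^x_{t,s}[y+z\cdot(W_s-W_t)]=y+(s-t)f(t,x,y,z)+o(s-t)$ as $s\downarrow t$.
\end{enumerate}
The constant $C$ depends only on $f$ and $T$.
\end{lemma}

Items (a), (b), (d) and (e) follow from uniqueness, the comparison theorem and the a priori estimates in \cite[Section 2]{EPQ}. Item (c) follows by linearizing the difference of the two equations. Item (f) is \cite[Proposition 2.3]{BCHMP}.

Set $\phi^x_t(y)=G^x_{t,T}[y]$ and $\phi_t=\phi^0_t$. This is the backward flow of $\dot\phi=-f(t,x,\phi,0)$. For $\xi\in L^2(\F_t)$ we have $G^x_{t,T}[\xi]=\phi^x_t(\xi)$.

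\begin{definition}
Let $t<T$. A \emph{scenario} on $[t,T]$ is a pair $(X,\xi)$, where $X$ is a square integrable $(\F^t_s)$-progressive process and $\xi\in L^2(\F^t_T)$. Its \emph{profile} is the deterministic function
\[
P(a)=G^X_{t,T}[\xi+a],\qquad a\in\R.
\]
We denote by $\cP_t$ the closure of the set of profiles under locally uniform convergence.
\end{definition}

By Lemma \ref{std}(c), every $P\in\cP_t$ has difference quotients in $[e^{-LT},e^{LT}]$. Thus $P$ is an increasing bijection of $\R$, and pointwise convergence in $\cP_t$ is locally uniform.

We call a scenario, and its profile, \emph{simple} if
\begin{equation}\label{simple}
w_s=\int_t^s\Sigma(r)\,\dd W_r,\qquad X_s=\int_t^sB(r,w_r)\,\dd r,\qquad\xi=g(w_T).
\end{equation}
Here $\Sigma:[0,T]\to\R^{m\times d}$ is continuous, and $B$ and $g$ are bounded, continuous and uniformly Lipschitz in $w$. We also require that $\Sigma$ and $B$ vanish on $[0,t']$ for some $t'\in(t,T)$. The pair is then a scenario on $[t',T]$ as well. Its profile $\hat P$ on that interval satisfies
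\begin{equation}\label{hat}
P(a)=G^0_{t,t'}[\hat P(a)],\qquad\hat P(a)\to P(a)\quad\text{as }t'\downarrow t.
\end{equation}

\begin{lemma}\label{approx}
Simple profiles are dense in $\cP_t$.
\end{lemma}

The proof is given in Appendix \ref{app}.

\section{Dynamic Programming Principle}\label{s3}

Although $G$ is nonlinear, it evaluates a quickly resolved lottery almost by its mean. This makes the set of profiles convex.

\begin{lemma}\label{convex}
The set $\cP_t$ is convex. If $P\in\cP_t$ and $y\in\R$, then $P(\cdot+y)$ and $P+y$ belong to $\cP_t$.
\end{lemma}

\paragraph{Proof}
Let $P_0,P_1$ be simple, let $\lambda\in[0,1]$, and take $t'$ close to $t$. Choose $A\in\F^t_{t'}$ of probability $\lambda$. Follow the second scenario on $A$ and the first on $A^c$. Both state processes vanish before $t'$, so this is a scenario. Its profile is
\[
G^0_{t,t'}\big[\one_A\hat P_1(a)+\one_{A^c}\hat P_0(a)\big].
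\]
By Lemma \ref{std}(e) and (\ref{hat}), this tends to $\lambda P_1(a)+(1-\lambda)P_0(a)$ as $t'\downarrow t$. Convexity follows from Lemma \ref{approx}.

Replacing $\xi$ by $\xi+y$ gives $P(\cdot+y)\in\cP_t$. Finally, choose $y_\varepsilon$ with $P(y_\varepsilon)=y/\varepsilon$. Since $|P(a+y_\varepsilon)-P(y_\varepsilon)|\le e^{LT}|a|$, the convex combination $(1-\varepsilon)P(a)+\varepsilon P(a+y_\varepsilon)$ tends to $P(a)+y$ as $\varepsilon\downarrow0$.\hfill$\Box$

\medskip
We can now find the amounts that a player may forget. Put $q_p(s)=\phi_s(p)-\phi_s(0)$. This is a $C^1$ function of $s$ with $q_p(T)=p$.

\begin{theorem}\label{group}
Assume \emph{(A2)}. For $t<T$ and $p\in\R$, the following are equivalent.
\begin{enumerate}
\item[(i)] For all profiles $P,Q$ on $[t,T]$, $P(0)=Q(0)$ implies $P(p)=Q(p)$.
\item[(ii)] $P(a+p)=P(a)+q_p(t)$ for all $P\in\cP_t$ and $a\in\R$.
\item[(iii)] For all $s\in[t,T]$ and all $(x,y,z)$,
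\begin{equation}\label{twist}
f(s,x,y+q_p(s),z)=f(s,x,y,z)-\dot q_p(s).
\end{equation}
\end{enumerate}
The set $\Gamma_t$ of such $p$ is a closed subgroup of $\R$, and $\Gamma_t\subset\Gamma_s$ for $t\le s<T$.
\end{theorem}

\paragraph{Proof}
Under (iii), if $(Y,Z)$ solves the BSDE with terminal value $\xi$, then $(Y+q_p,Z)$ solves it with terminal value $\xi+p$. Hence (iii) implies (ii). Clearly (ii) implies (i).

Assume (i). Compare a profile $P$ with the profile $\phi_t(\cdot+\phi_t^{-1}(P(0)))$, which has the same value at $0$. We obtain
\begin{equation}\label{Fp}
P(p)=F_p(P(0)),\qquad F_p(y):=\phi_t\big(\phi_t^{-1}(y)+p\big).
\end{equation}
By continuity this holds on $\cP_t$. Since $\cP_t$ is convex and $P(0)$ takes every real value, $F_p$ is affine. Moreover $|F_p(y)-y|\le e^{LT}|p|$. So $F_p(y)-y$ is constant, and its value at $y=\phi_t(0)$ is $q_p(t)$. Applying this to $P(\cdot+a)$ gives (ii).

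Condition (i) also passes to each $s\in(t,T)$. Indeed, extending a scenario on $[s,T]$ by $X=0$ on $[t,s)$ composes its profile with the injective map $G^0_{t,s}$. Thus (ii) holds at every $s\in[t,T)$.

To deduce (iii), let $t\le s<s'<T$ and $\eta=y+z\cdot(W_{s'}-W_s)$. Consider the scenario $X\equiv x$, $\xi=(\phi^x_{s'})^{-1}(\eta)$ on $[s,T]$. By (ii) at $s'$, applied to the profile $\phi^x_{s'}$, we have $\phi^x_{s'}(\xi+p)=\eta+q_p(s')$. Then (ii) at $s$ reads
\[
G^x_{s,s'}[\eta+q_p(s')]=G^x_{s,s'}[\eta]+q_p(s).
\]
By Lemma \ref{std}(c), the left side equals $G^x_{s,s'}[\eta+q_p(s)]+(s'-s)\dot q_p(s)+o(s'-s)$. Expanding both sides by Lemma \ref{std}(f) gives (\ref{twist}) for $s<T$. It extends to $s=T$ by continuity.

Finally, $p\in\Gamma_t$ exactly when $P(a+p)-P(a)$ depends on neither $P$ nor $a$. This property is preserved by sums, changes of sign and limits. The inclusion follows from (iii).\hfill$\Box$

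\begin{corollary}\label{form}
Assume \emph{(A2)} and let $t<T$. All statements about $f$ below refer to times in $[t,T]$.
\begin{enumerate}
\item[(1)] A number $p\ne0$ lies in $\Gamma_t$ if and only if there is a positive $C^1$ function $R$ with $R(T)=1$ such that, for all $(s,x,z)$,
\begin{equation}\label{period}
y\mapsto f(s,x,y,z)+\frac{\dot R(s)}{R(s)}\,y\quad\text{has period }pR(s).
\end{equation}
In that case $q_{p'}=p'R$ for all $p'\in\Gamma_t$.
\item[(2)] $\Gamma_t=\R$ if and only if $f$ is affine in $y$.
\item[(3)] Suppose that $f$ is bounded, or that it is independent of time and not affine in $y$. Then $\Gamma_t$ is the group of periods of $f$ in $y$.
\end{enumerate}
\end{corollary}

\paragraph{Proof}
(1) The map $p\mapsto q_p(s)$ is continuous and strictly increasing, and by (ii) it is additive on $\Gamma_t$. If $\Gamma_t\ne\{0\}$, it therefore has the form $pR(s)$ on $\Gamma_t$, and (\ref{twist}) becomes (\ref{period}). Conversely, (\ref{period}) shows that $Y+pR$ solves the BSDE with terminal value increased by $p$. This gives (i) and $q_p=pR$.

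(2) If $\Gamma_t=\R$, the function in (\ref{period}) is constant. For the converse we record a fact that will be used again:
\begin{equation}\label{aff}
\text{if $f$ is affine in $y$ at time $s$, then (\ref{twist}) holds at $s$ for every $p$.}
\end{equation}
Indeed, the Lipschitz bound in $(x,z)$ is uniform in $y$, so the slope does not depend on $(x,z)$. Thus $f(s,x,y+q_p(s),z)-f(s,x,y,z)$ does not depend on $(x,y,z)$. At $(0,\phi_s(0),0)$ it equals $-\dot q_p(s)$.

(3) Periods of $f$ lie in $\Gamma_t$, with $R=1$. Conversely, (\ref{period}) gives $-\dot R/R=\lim_{y\to\infty}f/y$. If $f$ is bounded, this limit is zero. If $f$ is independent of time, it is a constant. A nonzero constant would give the function in (\ref{period}) an interval of periods, and $f$ would be affine in $y$. So $R=1$ in both cases.\hfill$\Box$

\medskip
For example, $\Gamma_t=\{0\}$ for $f=\arctan y$ and for $f=y^+$. We have $\Gamma_t=\mathbb Z$ for $f=\sin2\pi y$, and also for the strictly increasing generator $f=y+\frac1{4\pi}\sin(2\pi e^{s-T}y)$.

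\begin{proposition}\label{suff}
In every game with generator $f$, the following hold for $t<T$.
\begin{enumerate}
\item[(1)] If $p\in\Gamma_t$, then $J(t,\bx,a+p;u,v)=J(t,\bx,a;u,v)+q_p(t)$ for all $u,v$. The same identity holds for $V^\pm$, and the optimal controls at the balances $a$ and $a+p$ coincide.
\item[(2)] If $c$ and $\chi$ take their values in $\Gamma_t$, then $J(t,\bx,0;u,v)=\tilde Y_t$, where
\[
\tilde Y_s=\Phi(\bX_T)+\int_{[s,T]}R(r)\,\dd\Theta_r+\int_s^Tf(r,X_r,\tilde Y_r,Z_r)\,\dd r-\int_s^TZ_r\,\dd W_r.
\]
Thus the game is the one in which the fees $Rc$ and $R\chi$ are paid when incurred.
\end{enumerate}
\end{proposition}

\paragraph{Proof}
Part (1) follows from (\ref{twist}), as in the first step of the proof of Theorem \ref{group}. For (2), put $\tilde Y_s=Y_s-R(s)\Theta_{s-}$, with $\Theta_{t-}=0$. Since $\Theta_{r-}\in\Gamma_t$,
\[
f(r,X_r,Y_r,Z_r)=f(r,X_r,\tilde Y_r,Z_r)-\dot R(r)\Theta_{r-}.
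\]
Insert this in (\ref{bsde}) and use $\Theta_T-R(s)\Theta_{s-}=\int_{[s,T]}R\,\dd\Theta+\int_s^T\dot R\,\Theta_{r-}\dd r$.\hfill$\Box$

\medskip
For the converse results we turn a choice between two scenarios into a game. Fix $t<T$, a number $\chi>0$, and two simple scenarios with profiles $P_0,P_1$. By stacking their matrices $\Sigma$, we may assume that they share $w$ and $t'$. Let $B_i,g_i$ be their coefficients in (\ref{simple}). Write $\bar\zeta=\min\{1,\max\{0,\zeta\}\}$ for $\zeta\in\R$, and put
\[
\kappa(s)=\frac{2(t'-s)^+}{(t'-t)^2},\qquad\text{so that }\int_t^{t'}\kappa(s)\,\dd s=1.
\]
The \emph{two-option game} has state $\bx=(x,w,\zeta,\theta)\in\R^{n+m+2}$. The coordinate $\theta$ is moved only by impulses, and
\begin{gather*}
\dd X_s=\big[(1-\bar\zeta_s)B_0(s,w_s)+\bar\zeta_sB_1(s,w_s)\big]\dd s,\\
\dd w_s=\Sigma(s)\,\dd W_s,\qquad\dd\zeta_s=\kappa(s)\bar\theta_s\,\dd s,\\
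\Phi(\bx)=(1-\bar\zeta)g_0(w)+\bar\zeta g_1(w)+M\min\{\bar\zeta,1-\bar\zeta\}.
\end{gather*}
Both cones equal $[0,\infty)\mathbf e$, where $\mathbf e$ is the unit vector of the $\theta$-axis. The fees are the constants $\chi$ and $c>\chi$. Thus $\zeta$ records the choice made before $t'$, and the term with $M$ penalizes an intermediate choice.

Assumptions (A1)--(A3) hold, with $h=\min\{\chi,c-\chi\}$. The conditions on cones and fees in \cite{Co} and the no-terminal-impulse condition in \cite{AM} hold as well.

\begin{lemma}\label{game}
If $M$ and then $c$ are large enough, the two-option game has the following properties.
\begin{enumerate}
\item[(a)] $J(s,\bx,a;u,v)\le J(s,\bx,a;\emptyset,v)$ for all arguments. Hence the game has the value $V=\inf_vJ(\,\cdot\,;\emptyset,v)$.
\item[(b)] Start at a time $s\in[t,t']$ with $(x,w)=(0,0)$, and let $u=\emptyset$. Put $\iota=\one_{\{\zeta_{t'}>1/2\}}$. Then
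\begin{equation}\label{key}
Y_{t'}\ge\hat P_\iota(a+\Theta_{t'})+|\bar\zeta_{t'}-\iota|.
\end{equation}
\item[(c)] For every $a$, optimal controls at $(t,\mathbf0,a)$ exist, and
\[
V(t,\mathbf0,a)=\min\{P_0(a),\,P_1(a+\chi)\}.
\]
If the second entry is strictly smaller, every optimal control has an impulse at time $t$. If the first is strictly smaller, $\emptyset$ is the only optimal control.
\end{enumerate}
\end{lemma}

\paragraph{Proof}
We begin with (b). Put $D=|\bar\zeta_{t'}-\iota|$. After $t'$ the coordinate $\zeta$ is constant. So $X$ and $\Phi(\bX_T)-MD$ differ from the components of scenario $\iota$ by at most $CD$, with $C$ independent of $M$. Also $\Theta_T\ge\Theta_{t'}$, and $(\iota,\Theta_{t'})$ takes countably many values. Lemma \ref{std}(a)--(d) gives
\[
Y_{t'}\ge\hat P_\iota(a+\Theta_{t'})+(e^{-LT}M-C)D.
\]
We fix $M$ with $e^{-LT}M-C\ge1$.

(a) Impulses after $t'$ do not affect $(X,w,\zeta)$, so the claim is clear for $s>t'$. For $s\le t'$, let $A\in\F_{t'}$ be the event that an impulse of player I is executed in $[s,t']$. Compare $(u,v)$ with $(\emptyset,v)$. Off $A$, the process $X$ and the variable $\Phi(\bX_T)$ are unchanged. On $A$ they change by at most a constant independent of $c$. The variable $\Theta_T$ falls by at least $c\one_A$. Therefore
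\[
Y^{u,v}_{t'}\le Y^{\emptyset,v}_{t'}+(C-e^{-LT}c)\one_A\le Y^{\emptyset,v}_{t'}
\]
for large $c$. Since $X\equiv x$ on $[s,t']$, comparison gives the first claim. Using constant strategies, we obtain $V^-=V^+=\inf_vJ(\,\cdot\,;\emptyset,v)$.

(c) From the state $\mathbf0$, the event $\{\iota=1\}$ requires an impulse before $t'$. Hence $\Theta_{t'}\ge\chi\iota$, and (\ref{key}) yields
\begin{equation}\label{low}
Y_{t'}\ge\hat P_\iota(a+\chi\iota)+D\ge\min\{\hat P_0(a),\hat P_1(a+\chi)\}.
\end{equation}
Applying $G^0_{t,t'}$ gives the lower bound for $V$. The control $\emptyset$ has payoff $P_0(a)$, and the single impulse $\mathbf e$ at time $t$ has payoff $P_1(a+\chi)$. This proves the formula and the existence of an optimal control.

For an optimal control, strict comparison forces equality throughout (\ref{low}). Thus $D=0$, and $\iota$ is the index of the smaller entry when the entries differ. If that index is $1$, then $\zeta_{t'}=1$, so $\bar\theta=1$ almost everywhere on $[t,t']$. There are finitely many impulses, so one of them occurs at $t$. If the index is $0$, then $\zeta_{t'}=0$, and the payoff is that of scenario $0$ with $a+\Theta_T$ added to its terminal value. Strict comparison gives $\Theta_T=0$.\hfill$\Box$

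\medskip
In this game, impulses from time $t'$ on only cost money. Hence $V(t',\cdot,0)$ is the payoff without impulses. It depends on neither $\theta$ nor $c$, and it is bounded and Lipschitz by Lemma \ref{std}(d),(e).

In the next three proofs we take $P_0=P_1(\cdot+2\chi)$. Lemma \ref{game} then gives
\begin{equation}\label{special}
\begin{gathered}
V(t,\mathbf0,0)=P_1(\chi),\qquad V(t',(0,0,0,\theta),0)=\hat P_1(2\chi),\\
\min_\zeta V(t',(0,0,\zeta,\theta),0)=V(t',(0,0,1,\theta),0)=\hat P_1(0).
\end{gathered}
\end{equation}
The principle stated in \cite[Theorem 3.1]{Z} is
\begin{equation}\label{dpp}
V^-(t,\bx,0)=\inf_\beta\sup_uG^X_{t,t'}\big[V^-(t',\bX_{t'},0)+\Theta_{t'}\big],\qquad t<t'\le T.
\end{equation}

\begin{theorem}\label{dppfail}
Assume \emph{(A2)}, and suppose that $\chi>0$ is not a period of $f$ in $y$. Then there is a game with generator $f$ and constant fees $c,\chi$ which has a value and for which \emph{(\ref{dpp})} fails.
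\end{theorem}

\paragraph{Proof}
There are $t<T$ and a simple $P_1\in\cP_t$ with
\begin{equation}\label{neq}
P_1(\chi)\ne P_1(0)+\chi.
\end{equation}
Otherwise Lemma \ref{approx} and Theorem \ref{group} would give $\chi\in\Gamma_0$ and $q_\chi\equiv\chi$, and $\chi$ would be a period by (\ref{twist}). By (\ref{hat}) we can choose $t'$ so that also $\hat P_1(\chi)\ne\hat P_1(0)+\chi$.

Take the two-option game with $P_0=P_1(\cdot+2\chi)$, and let $c$ also exceed the oscillation of $V(t',\cdot,0)$. Player I then cannot increase the bracket in (\ref{dpp}). By (\ref{special}), at $\bx=\mathbf0$ the two sides of (\ref{dpp}) are
\[
G^0_{t,t'}[\hat P_1(\chi)]\qquad\text{and}\qquad G^0_{t,t'}\big[\min\{\hat P_1(2\chi),\hat P_1(0)+\chi\}\big].
\]
Neither entry of the minimum equals $\hat P_1(\chi)$, so the two sides differ.\hfill$\Box$

\medskip
When all fees lie in $\Gamma_t$, Proposition \ref{suff}(2) removes the balance at the price of rescaling them. For a fee outside $\Gamma_t$, no modification of (\ref{dpp}) can work in all games, because the later value function does not determine the earlier one.

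\begin{theorem}\label{nodpp}
Assume \emph{(A2)}, and let $t<T$ and $\chi\in(0,\infty)\setminus\Gamma_t$. There are $t'\in(t,T)$ and two games with generator $f$ which have the same state space, cones and constant fees $c,\chi$, and the same $b,\sigma$ on $[0,t']$. Both games have a value, and these values $V,\tilde V$ satisfy
\[
V(t',\cdot,0)=\tilde V(t',\cdot,0),\qquad V(t,\mathbf0,0)\ne\tilde V(t,\mathbf0,0).
\]
\end{theorem}

\paragraph{Proof}
If (\ref{Fp}) held with $p=\chi$ for all simple profiles, it would hold for all profiles, and $\chi$ would lie in $\Gamma_t$. So there is a simple $P_1$ with $P_1(\chi)\ne F_\chi(P_1(0))$.

The first game is the two-option game with $P_0=P_1(\cdot+2\chi)$. For the second, replace $B_0,B_1,\Sigma$ by zero and $\Phi$ by
\[
\tilde\Phi(\bx)=(\phi^x_{t'})^{-1}\big(V(t',\bx,0)\big).
\]
By Lemma \ref{std}(c)--(e), $\tilde\Phi$ is bounded and Lipschitz. It depends on neither $\theta$ nor $c$. After enlarging $c$ in both games, the proof of Lemma \ref{game}(a) applies to the second game too. Hence it has a value, and $\tilde V(t',\bx,0)=\phi^x_{t'}(\tilde\Phi(\bx))=V(t',\bx,0)$.

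In the second game started at $(t,\mathbf0)$, the pair $(X,w)$ stays at zero. By (\ref{special}), the function $\zeta\mapsto\tilde\Phi(0,0,\zeta,\theta)$ equals $\phi_t^{-1}(P_1(2\chi))$ at $\zeta=0$. It attains its minimum $\phi_t^{-1}(P_1(0))$ at $\zeta=1$. Any change of $\zeta$ costs at least $\chi$, and one impulse suffices to reach $\zeta=1$. Therefore
\[
\tilde V(t,\mathbf0,0)=\min\{P_1(2\chi),F_\chi(P_1(0))\}.
\]
This differs from $V(t,\mathbf0,0)=P_1(\chi)$.\hfill$\Box$

\section{HJBI Equation and Intervention Regions}\label{s4}

The equation associated with the game in \cite{Z}, in the form used in its Definition 4.1, is
\begin{equation}\label{hjbi}
\max\Big\{V-\mathcal H^\chi_{\inf}V,\ \min\big[-\partial_tV-H,\ V-\mathcal H^c_{\sup}V\big]\Big\}=0,
\end{equation}
where
\begin{gather*}
H=\langle b,DV\rangle+\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2V)+f(t,x,V,\sigma^\top DV),\\
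\mathcal H^\chi_{\inf}V(t,\bx)=\inf_{e\in K_2}[V(t,\bx+e)+\chi(t,e)],\\
\mathcal H^c_{\sup}V(t,\bx)=\sup_{e\in K_1}[V(t,\bx+e)-c(t,e)].
\end{gather*}
As in \cite{Z}, viscosity solutions are continuous, and test functions replace $V$ only in the local terms; see \cite{CIL} for the general notion.

\begin{theorem}\label{hjbifail}
Assume \emph{(A2)}, and suppose that $\chi>0$ is not a period of $f$ in $y$. Then the value at balance zero of the game in Theorem \ref{dppfail} is not a viscosity solution of \emph{(\ref{hjbi})}.
\end{theorem}

\paragraph{Proof}
We omit the argument $a=0$ and suppose that $V$ is a viscosity solution. Since $V$ is constant in $\theta$ for $\theta\ge1$, the infimum defining $\mathcal H^\chi_{\inf}V$ may locally be taken over a compact set. So $\mathcal H^\chi_{\inf}V$ is continuous. By (\ref{key}), $V(t,\lambda\mathbf e)\ge P_1(0)$ for $\lambda\ge0$, with equality at $\lambda=1$. Hence
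\[
(V-\mathcal H^\chi_{\inf}V)(t,\mathbf0)=P_1(\chi)-P_1(0)-\chi,
\]
which is nonzero by (\ref{neq}).

If this number is positive, then $V>\mathcal H^\chi_{\inf}V$ on a nonempty open set. Test functions touch $V$ from above at a dense set of points, so the subsolution property fails.

If it is negative, then near $(t,\mathbf0)$ the function $V$ is a supersolution of $-\partial_sV-H=0$. Put $y(s)=V(s,\mathbf0)$. Let $\varphi\in C^1$, and let $y-\varphi$ have a strict local minimum at some $s_0>t$ close to $t$. Then $V(s,\bx)-\varphi(s)+j|\bx|^2$ has local minimum points $(s_j,\bx_j)\to(s_0,\mathbf0)$ with $j|\bx_j|^2\to0$. On $[t,t']$ we have $\sigma=0$ and $|b(s,\bx)|\le C|\bx|$. Letting $j\to\infty$ in the supersolution inequality gives
\[
\dot\varphi(s_0)+f(s_0,0,y(s_0),0)\le0.
\]
So $y(s)+\int_t^sf(r,0,y(r),0)\,\dd r$ has nonpositive derivative in the viscosity sense, and is nonincreasing for $s\geq t$ near $t$. Thus
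\begin{equation}\label{slope}
\limsup_{s\downarrow t}\frac{y(s)-y(t)}{s-t}\le-f(t,0,y(t),0).
\end{equation}

On the other hand, starting from $(s,\mathbf0)$ we have $\zeta_{t'}\le1-\int_t^s\kappa$. By (\ref{key}), $Y_{t'}\ge\min\{\hat P_1(2\chi),\hat P_1(\chi)+\int_t^s\kappa\}$. For $s$ close to $t$, Lemma \ref{std}(c) then gives
\[
y(s)\ge G^0_{s,t'}[\hat P_1(\chi)]+e^{-LT}\int_t^s\kappa(r)\,\dd r.
\]
At $s=t$, the first term on the right has value $y(t)$ and derivative $-f(t,0,y(t),0)$. Since $\kappa(t)>0$, this contradicts (\ref{slope}).\hfill$\Box$

\medskip
The balance must therefore be kept in general, and we now determine how decisions can depend on it. Let $C(\R/\Gamma_t)$ be the space of continuous $\Gamma_t$-periodic functions on $\R$, with locally uniform convergence. By Theorem \ref{group}, it contains every difference of two profiles.

\begin{theorem}\label{dense}
Assume \emph{(A2)} and let $t<T$. The functions $\lambda(P-Q)$, where $\lambda>0$ and $P,Q$ are simple profiles on $[t,T]$, are dense in $C(\R/\Gamma_t)$.
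\end{theorem}

The proof uses the Hahn--Banach and Fourier argument that Cybenko \cite{Cy} and Hornik \cite{H} developed for neural networks. They can rescale the argument of the nonlinearity at will, which is not possible here. We use the convexity of $\cP_s$ and analytic continuation instead.

\paragraph{Proof}
By Lemma \ref{convex}, the set $E=\{\lambda(P-Q):\lambda>0,\ P,Q\in\cP_t\}$ is a vector space containing the constants. By Lemma \ref{approx}, it suffices to show that $E$ is dense in $C(\R/\Gamma_t)$. This is clear if $\Gamma_t=\R$, so assume $\Gamma_t\ne\R$.

Let $\mu$ be a finite signed measure, supported in some interval $I=[-l,l]$, which annihilates $E$. By the Hahn--Banach theorem, we must show that $\mu$ annihilates $C(\R/\Gamma_t)$.

\emph{Step 1: an intermediate time.} Consider the times in $[t,T]$ at which $f$ fails to be affine in $y$ for some $(x,z)$. They form a relatively open set, which is nonempty by Corollary \ref{form}(2). Let $t_0<T$ be its infimum. By (\ref{aff}) and the continuity of both sides of (\ref{twist}),
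\[
\Gamma_t=\bigcap_{t_0<s<T}\Gamma_s.
\]
The groups $\Gamma_s$ decrease as $s\downarrow t_0$, so they are eventually different from $\R$, and hence discrete. The finite sets $\Gamma_s\cap[-2l,2l]$ then stabilize. We fix $s\in(t_0,T)$ with
\begin{equation}\label{stab}
\Gamma_s\cap[-2l,2l]=\Gamma_t\cap[-2l,2l].
\end{equation}

\emph{Step 2: a nonlinear map from $\cP_s$ to $\cP_t$.} Consider the profiles $\psi(y)=G^X_{t,s}[\xi+y]$ of scenarios on $[t,s]$. If they were all affine, they would have a common slope, because their differences are bounded by Lemma \ref{std}(d). Condition (i) of Theorem \ref{group}, for the horizon $s$, would then hold for every $p$. By Corollary \ref{form}(2), $f$ would be affine in $y$ on $[t,s]$, contrary to $s>t_0$.

So we can fix a profile $\psi$ that is not affine. By Lemma \ref{std}(d), we may assume that $\xi=\sum_iy_i\one_{A_i}$ for a finite partition $(A_i)$ in $\F^t_s$. We claim that
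\begin{equation}\label{comp}
\psi\circ P\in\cP_t\qquad\text{for every }P\in\cP_s.
\end{equation}
By Lemma \ref{convex}, there are scenarios on $[s,T]$ whose profiles $Q_i$ approximate $P+y_i$. Follow $X$ until time $s$, and then follow the $i$th of these scenarios on $A_i$. The resulting profile is $G^X_{t,s}[\sum_i\one_{A_i}Q_i(a)]$. It approximates $\psi(P(a))$, which proves (\ref{comp}).

\emph{Step 3: a nonzero frequency.} Since $\psi$ is continuous and not affine, some increment $\Delta=\psi(\cdot+k)-\psi$ is not constant. It is bounded, because $\psi$ is Lipschitz. A tempered distribution whose Fourier transform is supported at $0$ is a polynomial. Hence the support of $\widehat\Delta$ contains some $\omega\ne0$.

Let $\nu$ be any compactly supported finite signed measure annihilating $E$, and let $P\in\cP_s$. By Lemma \ref{convex} and (\ref{comp}), $\Delta(P(\cdot)+y)\in E$ for every $y$. Thus
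\[
\int\Delta(y+P(a))\,\nu(\dd a)=0,\qquad y\in\R.
\]
Take the Fourier transform in $y$. The product of $\widehat\Delta$ with the smooth function $\omega'\mapsto\int e^{i\omega'P}\dd\nu$ is zero. That function therefore vanishes on the support of $\widehat\Delta$, and
\begin{equation}\label{freq}
\int e^{i\omega P(a)}\,\nu(\dd a)=0\qquad\text{for all }P\in\cP_s.
\end{equation}
In particular we may take $\nu=\delta_{a+p}-\delta_a$ with $p\in\Gamma_t$. This shows that $e^{i\omega P}$ is $\Gamma_t$-periodic.

\emph{Step 4: products.} Fix $P\in\cP_s$, and let $Q_1,\dots,Q_m\in\cP_s$. The function
\[
(\lambda_1,\dots,\lambda_m)\mapsto\int\exp\Big(i\omega\Big[P+\sum_j\lambda_j(Q_j-P)\Big]\Big)\dd\mu
\]
is entire. By (\ref{freq}) and the convexity of $\cP_s$, it vanishes on the simplex $\{\lambda_j\ge0,\ \sum_j\lambda_j\le1\}$. So all its derivatives at $0$ vanish. Since $\omega\ne0$, we get
\begin{equation}\label{alg}
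\int F\,e^{i\omega P}\,\dd\mu=0
\end{equation}
for every $F$ in the algebra generated by $1$ and the real functions $Q-P$, $Q\in\cP_s$.

Suppose that this algebra does not separate two points $a,a'\in I$. Then $Q(a')-Q(a)$ is the same for all $Q\in\cP_s$. By translation and Theorem \ref{group}(i), $a'-a\in\Gamma_s$. By (\ref{stab}), $a'-a\in\Gamma_t$.

The Stone--Weierstrass theorem now extends (\ref{alg}) to every complex continuous $\Gamma_t$-periodic $F$. Given $\varphi\in C(\R/\Gamma_t)$, Step 3 allows the choice $F=\varphi e^{-i\omega P}$. We conclude that $\int\varphi\,\dd\mu=0$.\hfill$\Box$

\begin{theorem}\label{regions}
Assume \emph{(A2)}. Let $t<T$ and $\chi>0$, and let $A_0,A_1\subset\R$ be nonempty compact sets. The following are equivalent.
\begin{enumerate}
\item[(i)] $(A_1-A_0)\cap\Gamma_t=\emptyset$.
\item[(ii)] There are a game with generator $f$, in which player II has the constant fee $\chi$, and a state $\bx$ with the following property. For each $a\in A_0\cup A_1$, optimal controls at $(t,\bx,a)$ exist. If $a\in A_1$, each of them intervenes at time $t$. If $a\in A_0$, none of them ever intervenes.
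\end{enumerate}
When \emph{(i)} holds, the game can be chosen to have a value.
\end{theorem}

\paragraph{Proof}
By Proposition \ref{suff}(1), (ii) implies (i). Under (i), the sets $A_0+\Gamma_t$ and $A_1+\Gamma_t$ are closed and disjoint. The function
\[
\varphi(a)=\operatorname{dist}(a,A_1+\Gamma_t)-\operatorname{dist}(a,A_0+\Gamma_t)
\]
belongs to $C(\R/\Gamma_t)$. It is negative on $A_1$ and positive on $A_0$. By Theorem \ref{dense} and compactness, there are simple profiles $P,Q$ with $P<Q$ on $A_1$ and $P>Q$ on $A_0$. Apply Lemma \ref{game} with $P_0=Q$ and $P_1=P(\cdot-\chi)$.\hfill$\Box$

\begin{remark}
Let $f$ be bounded and strictly increasing in $y$, as in the uniqueness theorem of \cite{Z}. Then $\Gamma_t=\{0\}$ by Corollary \ref{form}(3). After $j$ interventions of player II and none of player I, the balance is $j\chi$. So for any $m$ and any $S\subset\{0,\dots,m\}$, there are a game and a state in which, for $j\le m$, player II should intervene again exactly when $j\in S$.
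\end{remark}

\begin{remark}
Under \emph{(A2)} there is no analogue of Bell's one-switch utilities \cite{Be}. Either $f$ is affine in $y$ on $[t,T]$ and rankings never switch, or $\Gamma_t$ is discrete and pairs of scenarios switch arbitrarily often in any given interval of balances.

The global Lipschitz condition in $x$ cannot be dropped from Theorem \ref{dense}. Take $f=k(x)y$ with $k$ bounded, Lipschitz and not constant. Then \emph{(\ref{twist})} fails for every $p\ne0$. Yet all profiles are affine, so two of them switch at most once.
\end{remark}

\section{Concluding remarks}\label{s5}

When the fees of an impulse game are placed in the terminal condition of a BSDE satisfying (A2), past fees act through the balance modulo $\Gamma_t$. This reduction holds in every game. Over the class of all games with a given generator, no further reduction is possible. A particular game may of course need less memory.

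We have not addressed the existence of a value when both players are active. The substitution $\tilde Y_s=Y_s-a-\Theta_{s-}$ turns (\ref{bsde}) into a game with immediate payment, state $(\bx,a)$ and generator $f(s,x,y+a,z)$. This suggests an HJBI equation for $V(t,\bx,a)$ with the obstacles
\[
\sup_{e\in K_1}V\big(t,\bx+e,a-c(t,e)\big)\qquad\text{and}\qquad\inf_{e\in K_2}V\big(t,\bx+e,a+\chi(t,e)\big),
\]
whose viscosity theory we do not develop here. It also remains open which intervention regions occur when a nondegenerate diffusion is prescribed and only $\Phi$ may vary.

\appendix

\section{The Proof of Lemma \ref{approx}}\label{app}

\paragraph{Proof}
By Lemma \ref{std}(d), it suffices to approximate a scenario $(X,\xi)$ by simple ones in $L^2(\dd s\times\dd\mathbb P)\times L^2(\mathbb P)$. Step processes are dense, so we may assume that
\[
X=\sum_{i=1}^{j-1}\xi_i\one_{(t_i,T]},\qquad t<t_1<\dots<t_{j-1}<T,\quad\xi_i\in L^2(\F^t_{t_i};\R^n).
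\]
Put $t_j=T$ and $\xi_j=\xi$. Up to null sets, $\F^t_{t_i}$ is generated by a sequence of Wiener integrals whose integrands are continuous and compactly supported in $(t,t_i)$. By martingale convergence and the density of bounded Lipschitz functions in $L^2$, we may assume that each $\xi_i$ is a bounded Lipschitz function of finitely many of these integrals.

Take all the integrands involved as the rows of $\Sigma$, and define $w$ by (\ref{simple}). The coordinates of $w$ used by $\xi_i$ are constant after $t_i$. So $\xi_i=g_i(w_r)$ for all $r\ge t_i$, with $g_i$ bounded and Lipschitz.

For $i<j$, let $k_i$ be a continuous probability density supported in $(t_i,t_i+\varepsilon)$. Set $B(r,w)=\sum_{i<j}k_i(r)g_i(w)$ and $g=g_j$. Both $\Sigma$ and $B$ vanish up to some time $t'>t$, so these data define a simple scenario. Its terminal variable is $\xi$, and its state process is
\[
\sum_{i<j}\xi_i\int_t^sk_i(r)\,\dd r.
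\]
This process converges to $X$ in $L^2(\dd s\times\dd\mathbb P)$ as $\varepsilon\downarrow0$.\hfill$\Box$

\end{document}
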